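\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Tight Bound for Triangle-Free 2-Matchings and the Subtour LP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For symmetric costs that satisfy the triangle inequality, Schalekamp, Williamson and van Zuylen proved that an optimal 2-matching costs at most $10/9$ times the value of the subtour LP for the traveling salesman problem. Their constant reflects the fact that a cycle has at least three vertices. We ask what it becomes when every cycle must have at least four.

We show that the answer is $7/6$. Every such instance with at least four cities has a triangle-free 2-matching of cost at most $7/6$ times the value of the subtour LP, and an instance with nine cities attains this ratio.
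\end{abstract}

\section{Introduction}

In the traveling salesman problem (TSP) we are given a set $V$ of $n$ cities and look for a cheapest cycle through all of them. Throughout the paper, $n\ge4$ and the costs $c$ are {\em metric}: they are nonnegative and symmetric, and they satisfy the triangle inequality.

The standard lower bound on the cost of a tour is the {\em subtour LP} of Dantzig, Fulkerson and Johnson~\cite{DFJ}. With $\delta(S)$ denoting the set of edges that leave $S$, it reads
\[
\min\Big\{\sum_e c(e)x(e)\ :\ x(\delta(v))=2\ \ \forall v\in V,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V,\quad x\ge0\Big\}.
\]
Wolsey~\cite{Wolsey} showed that an optimal tour costs at most $\frac32$ times the value of this LP. Karlin, Klein and Oveis Gharan~\cite{KKO} lowered the factor by a very small constant. The conjectured factor is $\frac43$.

A second lower bound is the cost of an optimal {\em 2-matching}, by which we mean a set of vertex-disjoint cycles covering $V$ (also called a 2-factor). Boyd and Carr~\cite{BC} conjectured that this cost is at most $\frac{10}9$ times the value of the subtour LP. Schalekamp, Williamson and van Zuylen~\cite{SWvZ} proved the conjecture, and the constant is best possible.

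Their proof shows where the constant comes from. A path of edges with $x(e)=1$ is traversed once with probability $\frac23$. Otherwise it is cut into groups of three vertices, and each group is doubled. With groups of four, the same calculation gives $\frac23+\frac13\cdot\frac32=\frac76$. This suggests a question that we have not found in the literature: what is the worst-case ratio of an optimal {\em triangle-free} 2-matching to the subtour LP?

Triangle-free 2-matchings are much harder to work with than ordinary ones. Hartvigsen~\cite{Hartvigsen} solved the unweighted problem in 1984. Cunningham and Wang~\cite{CW} found large families of facets of their polytope, and Kobayashi~\cite{Kobayashi} gave an extended formulation for the case in which the forbidden triangles are edge-disjoint. A polynomial-time algorithm for general weights was found only recently, by M\"omke~\cite{Momke}. Goemans~\cite{Goemans} compared many classes of valid inequalities with the subtour LP, but his bounds apply to one class at a time and without the degree constraints. The only upper bounds we know for our ratio are those for tours, which are close to $\frac32$. We determine the ratio exactly.

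\begin{theorem}\label{thm:main}
For metric costs and $n\ge4$, there is a triangle-free 2-matching of cost at most $\frac76$ times the value of the subtour LP. The ratio $\frac76$ is attained for $n=9$.
\end{theorem}

By~\cite{Momke}, such a 2-matching can be found in polynomial time. The upper bound follows from a statement that does not mention costs.

\begin{theorem}\label{thm:convex}
Let $n\ge4$ and let $x$ be feasible for the subtour LP. Then $\frac76x$ is a convex combination of multigraphs on $V$ in which every degree is even and every component has at least four vertices.
\end{theorem}

Indeed, each component of such a multigraph can be shortcut to a cycle on its vertices at no extra cost.

The lower bound comes from the familiar three-path instance, whose TSP integrality gap is $\frac76$~\cite{BB}. Join two hubs by three paths of four unit edges each. The cities are the nine inner vertices, and costs are shortest-path distances. Put $x(e)=1$ between consecutive cities on a path, and $x(e)=\frac12$ between cities adjacent to the same hub. This solution is feasible and costs $12$.

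Now replace the edges of a triangle-free 2-matching by shortest paths. Along each of the three paths, all multiplicities have the same parity. They cannot be odd on all three, since the hubs have even degree. An odd path costs at least $4$. An even path has at most one unused edge, since two would cut off between one and three cities, and so it costs at least $6$. The total is at least $14=\frac76\cdot12$.

To prove Theorem~\ref{thm:convex}, we build an auxiliary matching problem whose edges are walks of length one or two. The walks of length two play the part of the optional nodes in~\cite{SWvZ}. The new difficulty is that triangles of the support may overlap, and we address it in two steps. First, the tight cuts of an extreme point give each vertex a partition of its edges into classes of weight at most one. Allowing only one edge per class excludes all triangles except a vertex-disjoint family, which we handle separately. Second, this restriction is slightly too strong for the ratio $\frac76$, so we release a small part of some edges from their classes. We choose the amounts by Brouwer's fixed point theorem, so that each released edge is protected by a tight parity constraint. That constraint keeps the edge out of every small component.

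Section~\ref{sec:prelims} collects the polyhedral facts we need. Section~\ref{sec:aux} constructs the auxiliary problem, and Section~\ref{sec:cuts} bounds its parity constraints. Section~\ref{sec:proof} proves Theorem~\ref{thm:convex}, and Section~\ref{sec:conc} ends with a conjecture about longer cycles.

\section{Preliminaries}\label{sec:prelims}

It suffices to prove Theorem~\ref{thm:convex} when $x$ is an extreme point. We fix such an $x$, let $G$ be its support graph, and call $x(F)=\sum_{e\in F}x(e)$ the {\em weight} of an edge set $F$. Every edge has weight at most $1$, and since $n\ge4$, every triangle has weight at most $2$. We write $x(S:S')$ for the weight of the edges between $S$ and $S'$, and $[P]$ for the indicator of a statement $P$.

A set $N$ is {\em tight} if $x(\delta(N))=2$. Its {\em sides} are $N$ and $V\setminus N$. A set $R$ {\em splits} $S$ if $S\cap R$ and $S\setminus R$ are both nonempty.

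\begin{lemma}\label{lem:basic}
Let $N$ be tight and let $R\subseteq V$.
\begin{enumerate}
\item[(a)] If $v\in N$ and $|N|\ge2$, then $x(v:V\setminus N)\le1$.
\item[(b)] If $R$ splits $N$, then $x(N\cap R:N\setminus R)\ge1$.
\item[(c)] If $R\setminus N$ and $N\setminus R$ are nonempty, then $x(\delta(R))\ge2+2x(R\cap N:V\setminus(R\cup N))$.
\item[(d)] If $R$ splits $V-w$, then $x(\delta(R)\setminus\delta(w))\ge1$.
\item[(e)] If $C\subseteq\delta(w)$ and $x(C)\le1$, then $x(\delta(R)\sd C)+1-x(C)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), use $x(\delta(N\cap R))+x(\delta(N\setminus R))=2+2x(N\cap R:N\setminus R)$. Part (a) follows from (b) with $R=\{v\}$. For (c), use
\[
x(\delta(R))+x(\delta(N))=x(\delta(R\setminus N))+x(\delta(N\setminus R))+2x(R\cap N:V\setminus(R\cup N)).
\]
Part (d) is (b) for the tight set $V-w$. Part (e) follows from (d) unless $\delta(R)$ is $\emptyset$ or $\delta(w)$, and then it is immediate.
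\end{proof}

We use the standard uncrossing result for extreme points (Cornu\'ejols, Fonlupt and Naddef~\cite{CFN}). There is a laminar family $\cN$ of tight sets, each with between $2$ and $n-2$ vertices, such that $x$ is the only real vector on the edges of $G$ that satisfies the degree equations and the equations $x(\delta(N))=2$ for $N\in\cN$.

We also need a version of the 2-matching polytope with constraints at the vertices. Let $\Gamma$ be a loopless multigraph on $V$, whose edges we call {\em links}. Each link has two {\em ends}. At each vertex we are given a laminar family of sets of ends at that vertex, called {\em bundles}. Let $y\ge0$ be a weight on the links with total $2$ at every vertex. For a bundle $B$, let $y(B)$ be the weight of the links with an end in $B$, and let a number $h(B)\ge|1-y(B)|$ be given.

A {\em cut} $K$ consists of a set $R\subseteq V$, a set $W\subseteq V$ of odd size, and one bundle $B_w$ at each $w\in W$. The {\em label} of an end at $v$ is
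\[
[v\in R]+[v\in W\text{ and the end is in }B_v]\pmod2 .
\]
Let $\Delta(K)$ be the set of links whose two ends have different labels, and put
\[
z(K)=y(\Delta(K))+\sum_{w\in W}h(B_w).
\]

\begin{theorem}\label{thm:bundle}
Suppose that $z(K)\ge1$ for every cut $K$. Then $y$ is a convex combination of multisets $H$ of links, each having degree $2$ at every vertex and satisfying the following.
\begin{enumerate}
\item[(a)] $H(B)\le1$ for every bundle with $h(B)=1-y(B)$.
\item[(b)] $H(\Delta(K))+\sum_{w\in W}|1-H(B_w)|=1$ for every cut with $z(K)=1$.
\end{enumerate}
\end{theorem}

This is a consequence of the bidirected matching theorem of Edmonds and Johnson~\cite{EJ}. We give the derivation in Appendix~\ref{sec:app}.

\section{The Auxiliary Matching Problem}\label{sec:aux}

We begin by partitioning the edges at each vertex into {\em classes}. Order $\cN$ arbitrarily. The {\em color} of an edge is the first $N\in\cN$ whose cut contains it; if there is none, the edge is {\em uncolored}. At each vertex, the edges of one color form a class. By Lemma~\ref{lem:basic}(a), such a class has weight at most $1$.

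If a triangle has a colored edge, consider the first set in $\cN$ that splits the triangle. It gives its color to two of the edges, and these lie in a common class. The remaining triangles are well separated.

\begin{lemma}\label{lem:disjoint}
An uncolored triangle shares no edge with any other triangle of $G$, and no vertex with any other uncolored triangle.
\end{lemma}

\begin{proof}
Suppose an uncolored edge $uv$ lies in two triangles. Add and subtract $\varepsilon$ alternately around the 4-cycle formed by their other edges. No set in $\cN$ separates $u$ from $v$, so all the equations that determine $x$ still hold, a contradiction. If two uncolored triangles meet in a single vertex, do the same along the closed trail of length six that they form.
\end{proof}

Each uncolored edge is a class by itself at both endpoints, except for the changes we now make. For a vertex $v$ of an uncolored triangle $T$, let $\pi_v=x(T\cap\delta(v))-1$. If some $\pi_v\le0$, choose one such $v$ and put its two edges of $T$ in one class.

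Otherwise we call $T$ {\em fat}. Name its vertices $i,j,k$ so that $0<\pi_i\le\pi_j\le\pi_k$, and let $s=2-x(T)\ge0$. Then
\begin{equation}\label{eq:fat}
\pi_i+\pi_j+\pi_k+2s=1,\qquad x(uv)=\pi_u+\pi_v+s\quad\text{for }uv\in T .
\end{equation}
In particular $\pi_i\le\frac13$. For a vertex $v$ of $T$, let $O_v=\delta(v)\setminus T$. This set has weight $1-\pi_v$. There are two types of fat triangles.
\begin{itemize}
\item[(I)] If $\pi_k\le\frac15$, we leave the classes unchanged and call $i$, $j$ and $k$ {\em special}.
\item[(II)] If $\pi_k>\frac15$, only $k$ is {\em special}. We replace the edge $ij$, in both $G$ and $T$, by two parallel edges $f_i$ and $f_j$ of weights $\pi_j+\frac s2$ and $\pi_i+\frac s2$, respectively. The set $M_i=\{ik,f_i\}$ is a class at $i$, and $M_j=\{jk,f_j\}$ is a class at $j$. Both have weight $1-\frac s2$. All other classes in $T$ are single edges.
\end{itemize}
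In type II, each of the four edges of $T$ has weight between $\pi_i$ and $1-\pi_i$. The classes now have the following properties.
\begin{itemize}
\item[(C1)] Every class has weight at most $1$.
\item[(C2)] Every triangle that is not fat has two edges in a common class.
\item[(C3)] An uncolored class has at most two edges. If it has two, each of them is a class by itself at its other endpoint.
\end{itemize}

Next we choose {\em transitions} at each vertex $v$. These are symmetric numbers $p_v(e,f)\ge0$ for $e,f\in\delta(v)$, with $\sum_fp_v(e,f)=x(e)$.

If $v$ is on no fat triangle, arrange its edges as arcs of length $x(e)$ on a circle of length $2$, keeping each class consecutive. Let $p_v(e,f)$ be the measure of the points of $e$ whose antipode is in $f$.

If $v$ is on a fat triangle $T$, give weight $\pi_v$ to one pair of edges of $T$ at $v$. This pair is $(f_j,ik)$ at the vertex $i$ of a type II triangle and $(f_i,jk)$ at its vertex $j$; elsewhere there is only one pair. The edges of $T$ at $v$ have weight $1-\pi_v$ left, and we pair it arbitrarily with $O_v$.

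In all cases, a transition of positive weight never joins two edges of one class, two parallel edges, or two edges of $O_v$.

We can now define $\Gamma$. It depends on a parameter $\rho(e,w)\in[0,x(e)/12]$ for each edge $e$ and each endpoint $w$ of $e$. Every link is a walk in $G$, and each of its ends {\em uses} the first or last edge of that walk. Each end is either {\em bound} or {\em free}.
\begin{itemize}
\item For each edge $e=vw$ there is a {\em direct} link of weight $\frac{10}{12}x(e)-\rho(e,v)-\rho(e,w)$. Both of its ends are bound.
\item For each edge $e$ and endpoint $w$ there is a {\em released} link along $e$, of weight $\rho(e,w)$. Its end at $w$ is free and its other end is bound.
\item For each ordered pair $(e,f)$ with $p_v(e,f)>0$ there is a {\em skip} link over $v$, with walk $e,f$ and weight $\frac1{12}p_v(e,f)$. The end that uses $e$ is bound and the end that uses $f$ is free.
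\end{itemize}
Let $y$ denote these weights. The ends at $v$ that use a given edge $e$ have total weight $x(e)$, so $y$ has degree $2$ at every vertex. The links whose walks contain $e$ have total weight
\begin{equation}\label{eq:load}
\tfrac{10}{12}x(e)+\tfrac4{12}x(e)=\tfrac76x(e).
\end{equation}

For a class $C$ at $v$, the bundle $B(C)$ consists of the bound ends at $v$ that use an edge of $C$. For a special vertex $v$, the bundle $B(O_v)$ consists of all ends at $v$ that use an edge of $O_v$.

We make one exception. In a type II triangle, the two skip links with edges $f_j$ and $ik$ are called {\em irregular}. Each has weight $\pi_i/12$. We put their ends in the same bundles as the ends of the direct link $jk$, and in no others.

The bundles at each vertex are laminar. We have $y(B(C))\le\frac{11}{12}+\frac1{18}<1$ for every class $C$, and $y(B(O_v))=1-\pi_v$. Set
\[
h(B(C))=1-y(B(C)),\qquad h(B(O_v))=\max\Big\{\pi_v,\ \frac{1+\pi_v}6\Big\}.
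\]
Thus Theorem~\ref{thm:bundle}(a) applies to the bundle of every class, and to $B(O_k)$ in every type II triangle.

\section{Bounding the Cuts}\label{sec:cuts}

A cut $K$ is now given by $R$, an odd set $W$, and a set $C_w\subseteq\delta(w)$ for each $w\in W$. We call $C_w$ a {\em tooth}. It is either a class or an {\em outer} tooth $O_w$. Let $D$ be the symmetric difference of $\delta(R)$ and all the teeth, and put
\[
\sigma_w=1-x(C_w),\qquad\gamma(K)=x(D)+\sum_{w\in W}\sigma_w .
\]
The inequality $\gamma(K)\ge1$ has the form of a domino-parity inequality~\cite{Letchford}, and $x$ may violate it. It does hold when $|W|=1$, by Lemma~\ref{lem:basic}(e).

A {\em contact} is a pair $(e,w)$ such that $C_w$ is a class, $e\in C_w\setminus D$, and the other endpoint of $e$ is also in $W$. Its weight is $x(e)$. An edge is {\em shared} if it lies in two teeth and is not in $D$. The endpoints of a shared edge are on the same side of $R$.

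Contacts will turn out to be the main source of loss in $z(K)$. Releasing an edge makes up for the loss, but it may be unsafe next to a shared edge. Our first lemma shows that there are few such contacts.

\begin{lemma}\label{lem:shared}
Suppose that all teeth are classes and that $\gamma(K)<1$. If $|W|=3$, there is no shared edge. If $|W|=5$, the contacts $(e,w)$ for which an endpoint of $e$ lies on a shared edge have total weight at most $4$.
\end{lemma}

\begin{proof}
A {\em group} is a connected component, with at least two vertices, of the graph of shared edges. A group lies on one side of $R$. Its teeth are all uncolored or all of one color. A tooth edge with both endpoints on one side of $R$ is either shared or in $D$.

An uncolored group has two vertices. Otherwise, by (C3), two of its teeth are single edges of total weight at most $1$, and $\gamma(K)\ge1$. A group of color $N$ has at most two vertices on each side of $N$. Otherwise three teeth are disjoint subsets of $\delta(N)$, and again $\gamma(K)\ge1$. So a group is either {\em even}, with one or two vertices in each of two parts, or {\em odd}, with one vertex on one side of its color and two on the other.

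We will use the following observation, which holds by Lemma~\ref{lem:basic}(b) because $x(D)<1$.
\begin{itemize}
\item[($*$)] If $R$ splits a tight set, then that set contains both endpoints of some tooth edge.
\end{itemize}

{\em Even groups.} Call an even group {\em removable} if, for one of its two parts, all unshared edges of the teeth in that part lie in $D$. Deleting a removable group from $W$ does not increase $\gamma$. To see this, let $Q_2$ be that part and $Q_1$ the other. The deletion changes $D$ exactly on the unshared edges of these teeth. Hence $x(D)$ grows by at most
\[
\sum_{w\in Q_1}x(C_w)-\sum_{w\in Q_2}x(C_w)\le\sum_{w\in Q_2}\sigma_w .
\]

An uncolored group is removable, by (C3). A group of color $N$ is removable if $R$ fails to split some side of $N$: take the part on the opposite side. So a group that is not removable has a color $N$, and by ($*$) each side of $N$ contains an edge of a tooth outside the group.

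A single tooth cannot have edges inside two disjoint sets. Therefore no even group has $|W|-1$ vertices: it would be removable, and deleting it would leave a cut with one tooth and $\gamma<1$.

{\em Odd groups.} Let $\{u,v,w\}$ be an odd group, and let $N$ be the side of its color with $v\in N$ and $u,w\notin N$. Complementing $R$ if necessary, assume that the group is disjoint from $R$. Let $m$ be the weight of its shared edges. Let $X$ be the set of unshared edges of $C_u\cup C_w$, and $Y$ the set of unshared edges of $C_v$. Then $x(X)=2-\sigma_u-\sigma_w-m$ and $x(Y)\le1-m$, so
\begin{equation}\label{eq:XY}
x(X)-x(Y)\ge1-\sigma_u-\sigma_w>x(D).
\end{equation}
Thus $X\setminus D$ is nonempty. Each of its edges lies in exactly one tooth, so it joins $u$ or $w$ to $R\cap N$. Hence $R$ splits $N$, and ($*$) shows that there is a tooth outside the group. In particular $|W|=5$.

We claim that $R\subseteq N$. If not, Lemma~\ref{lem:basic}(c) gives $x(\delta(R))\ge2+2x(X\setminus D)$. On the other hand, every edge of $\delta(R)$ lies in $D\setminus X$, in $X\setminus D$, in $Y$, or in one of the two teeth outside the group. (An edge of $X\cap D\cap\delta(R)$ lies in a second tooth, whose vertex is in $R$.) So
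\[
x(\delta(R))\le x(D\setminus X)+x(X\setminus D)+x(Y)+2 .
\]
Together these bounds give $x(X)\le x(D)+x(Y)$, contradicting~(\ref{eq:XY}).

{\em Conclusion.} For $|W|=3$ we have excluded every group. Let $|W|=5$, and suppose that there are two groups. Neither is removable, since deleting it would contradict the case $|W|=3$.

If the groups have sizes two and three, then each side of the color of the first contains an edge of the color of the second. This is impossible, since $\cN$ is laminar. If both have size two, laminarity gives a side of each color such that these two sides are disjoint. Neither side contains an edge of either color. So the fifth tooth has an edge inside each of them, which is also impossible.

Hence there is at most one group, and it has two or three vertices. A shared edge gives two contacts. Any other edge gives at most one, and only if it is in $\delta(R)$. If the group is $\{v,w\}$, the contacts in question weigh at most $x(\delta(v))+x(\delta(w))=4$. If the group is odd, use the notation above and recall that $R\subseteq N$. The shared edges contribute $2m$. The edges of $\delta(R)$ at $u$ or $w$ lie in $\delta(N)$ and contribute at most $2-m$. Those at $v$ contribute at most $2-m$. The total is at most $4$.
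\end{proof}

We now estimate $z(K)$. Let $W_0\subseteq W$ be the set of vertices whose teeth are classes, and let $\sigma_0=\sum_{w\in W_0}\sigma_w$. For a contact $(e,w)$ with $e=vw$, let $a(e,w)$ be the sum of $p_v(f,e)$ over all $f$ such that exactly one of $e,f$ is in $C_v$. Then $a(e,w)\le x(e)$. Finally, let
\[
L=\sum_{T\text{ of type II}}\pi_i\Big([\,j\in W,\ C_j=M_j\,]+2\,[\,k\in W,\ C_k=\{jk\}\,]\Big).
\]

\begin{lemma}\label{lem:estimate}
The value $z(K)$ is a nondecreasing affine function of $\rho$, and
\begin{equation}\label{eq:est}
6z(K)\ge2|W|+4\sigma_0+3x(D)-L+\sum_{w\in W\setminus W_0}\max\{0,5\pi_w-1\}-\sum_{\text{contacts}}\big(a(e,w)-12\rho(e,w)\big).
\end{equation}
Moreover $L\le3\sigma_0+x(D)$, and therefore
\begin{equation}\label{eq:short}
6z(K)\ge2|W|-\sum_{\text{contacts}}\big(x(e)-12\rho(e,w)\big).
\end{equation}
\end{lemma}

\begin{proof}
First take $\rho=0$, and treat the irregular links like all other skip links. Then $h(B(C))=1-\frac{11}{12}x(C)$ for every class $C$. The direct link of $e$ is in $\Delta(K)$ exactly when $e\in D$, so the direct links contribute $\frac{10}{12}x(D)$.

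Consider the skip link $(e,f)$ over $v$, with its free end at $w$. Let $\tau=1$ if $v\in W$ and one of $e,f$ is in $C_v$; they cannot both be. Let $r=1$ if $w\in W_0$ and $f\in C_w$. Otherwise these numbers are $0$. Comparing labels, we see that the link is in $\Delta(K)$ exactly when $\tau+r+[e\in D]+[f\in D]$ is odd. The indicator of this event is at least
\[
\tau+r-[e\in D]-[f\in D]-2\tau r\,[f\notin D].
\]
Summing over the skip links, with their weights, gives
\[
\frac2{12}\sum_{w\in W}x(C_w)+\frac1{12}\sum_{w\in W_0}x(C_w)-\frac4{12}x(D)-\frac2{12}\sum_{\text{contacts}}a(e,w).
\]
Including its $h$-value, a class tooth thus contributes $1-\frac23x(C_w)=\frac13+\frac23\sigma_w$. An outer tooth contributes $h(B(O_w))+\frac16(1-\pi_w)=\max\{\frac13,\frac16(1+5\pi_w)\}$.

Now move the ends of the irregular links to their proper bundles. Moving an end of weight $\omega$ out of the bundle of a class tooth raises $h$ by $\omega$ and changes $y(\Delta(K))$ by $\pm\omega$. So it does not decrease $z(K)$. Moving it into such a bundle decreases $z(K)$ by at most $2\omega$. In each type II triangle, weight $\pi_i/12$ enters $B(M_j)$, and weight $2\pi_i/12$ enters $B(\{jk\})$ at $k$. The total decrease is at most $L/6$.

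In the same way, raising $\rho(e,w)$ by $\omega$ increases $z(K)$ by $2\omega$ if $w\in W_0$ and $e\in C_w\setminus D$. Otherwise it has no effect. This proves the first statement and~(\ref{eq:est}).

To bound $L$, fix a type II triangle $T$. If some tooth $C_w$ is a single edge of $T$, then $\sigma_w\ge\pi_i$, while $T$ contributes at most $3\pi_i$. Otherwise $T$ contributes only if $C_j=M_j$, and then it contributes $\pi_i$. In this case $T$ has an edge in $D$. Indeed, every cycle meets $\delta(R)$ an even number of times. If $C_i$ is not the tooth $M_i$, the cycle $f_i,f_j$ meets the teeth once. If it is, the cycle $f_i,jk,ik$ meets them three times. The resulting edge of $D$ has weight at least $\pi_i$. Since fat triangles are vertex-disjoint, summing gives $L\le3\sigma_0+x(D)$.
\end{proof}

Call a cut {\em exceptional} if $W=\{u,v,w\}$ and the following hold: $C_v=O_v$; the vertex $u$ is on the fat triangle of $v$ and $w$ is not; and $C_u$ and $C_w$ are classes containing edges $uv$ and $wv$, respectively. We say that $K$ {\em guards} its contact $(e,w)$ if either
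\begin{itemize}
\item[(G1)] all teeth are classes, and no endpoint of $e$ lies on a shared edge; or
\item[(G2)] $|W|=3$, some tooth is outer, and $K$ is not exceptional.
\end{itemize}
This notion does not depend on $\rho$.

\begin{lemma}\label{lem:guard}
If $\rho(e,w)=x(e)/12$ for every contact guarded by $K$, then $z(K)\ge1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:estimate}, we may bound $z(K)$ at $\rho=0$ whenever this is convenient. We consider five cases.

{\em Case 1: $W=\{w\}$.} If $R$ does not split $V-w$, then $y(\Delta(K))$ is $y(B_w)$ or $2-y(B_w)$, and $h(B_w)\ge|1-y(B_w)|$ finishes the proof. Otherwise take $\rho=0$. By Lemma~\ref{lem:basic}(d), the direct links not incident with $w$ contribute at least $\frac{10}{12}$. For an outer tooth, $h(B_w)\ge\frac16$ supplies the rest.

For a class tooth, consider the skip links over $w$ that have an edge in $C_w$. They have weight $\frac2{12}x(C_w)$, and each is in $\Delta(K)$ unless one of its edges is in $D$. The latter weigh at most $\frac2{12}x(D\cap\delta(w))$, which the direct links at $w$ make up for. Correcting for irregular links as before,
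\[
z(K)\ge\tfrac{10}{12}+1-\tfrac9{12}x(C_w)-\tfrac16L=\tfrac{13}{12}+\tfrac34\sigma_w-\tfrac16L .
\]
This is at least $1$, because $L\le\max\{\frac13,2\sigma_w\}$.

{\em Case 2: $|W|\ge3$ and all teeth are classes.} The contacts weigh at most $|W|$, so~(\ref{eq:short}) settles $|W|\ge7$. If $|W|\in\{3,5\}$ and $\gamma(K)<1$, then Lemma~\ref{lem:shared} shows that the unguarded contacts weigh at most $2|W|-6$. Again~(\ref{eq:short}) applies.

If $\gamma(K)\ge1$, take $\rho=0$. Then $12h(B_w)\ge1+11\sigma_w$, except that the irregular links subtract $\pi_i\le\frac13$ for a tooth $M_j$, and $2\pi_i\le\frac13+\sigma_w$ for a tooth $\{jk\}$ at $k$. So always $12h(B_w)\ge\frac23+10\sigma_w$. Counting only the direct links in $\Delta(K)$, we get $12z(K)\ge\frac23|W|+10\gamma(K)\ge12$.

{\em Case 3: $|W|\ge3$, some tooth is outer, and $K$ is not exceptional.} If $|W|\ge5$, the contacts weigh at most $|W|-1$. If $|W|=3$, they are all guarded. In both cases~(\ref{eq:short}) applies.

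In the last two cases $K$ is exceptional. By Lemma~\ref{lem:disjoint}, $u$ and $w$ are not adjacent, and $wv$ lies in no fat triangle. So the only possible contacts are $(uv,u)$ and $(wv,w)$, and $C_w$ contributes nothing to $L$.

{\em Case 4: $K$ is exceptional and the triangle has type I.} Here $C_u=\{uv\}$ and $L=0$. Let $g$ be the other edge of the triangle at $v$. It has weight $\pi_v+\sigma_u$, and $\delta(R\sd\{v\})\sd C_w=D\sd\{g\}$. Lemma~\ref{lem:basic}(e) gives $x(D)+\pi_v+\sigma_0\ge1$, so $x(D)+\sigma_0\ge\frac45$. By~(\ref{eq:est}), $6z(K)\ge6+\frac{12}5-2>6$.

{\em Case 5: $K$ is exceptional and the triangle has type II.} Here $v=k$, $u\in\{i,j\}$ and $C_u=M_u$. Thus $\sigma_u=\frac s2$ and $L\le\pi_i$. The cycle $f_i,f_j$ meets the teeth once, so one of its edges is in $D$, and $x(D)\ge\pi_i+\frac s2$. If $(uk,u)$ is a contact, then by the choice of transitions and~(\ref{eq:fat}),
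\[
a(uk,u)=x(uk)-\pi_k\le\pi_j+s .
\]
Next apply Lemma~\ref{lem:basic}(e) to $\delta(R)\sd C_u=D\sd O_k\sd C_w$. Since $wk\in O_k\cap C_w$, we obtain $1\le\sigma_u+x(D)+(1-\pi_k)+1-2x(wk)$. That is,
\[
x(wk)\le\tfrac12\big(1-\pi_k+\sigma_u+x(D)\big).
\]
Substituting in~(\ref{eq:est}) and using $2s=1-\pi_i-\pi_j-\pi_k$, we find
\begin{align*}
6z(K)-6&\ge4\sigma_u+3x(D)-\pi_i+(5\pi_k-1)-(\pi_j+s)-x(wk)\\
&\ge2s+\tfrac32\pi_i-\pi_j+\tfrac{11}2\pi_k-\tfrac32\\
&=\tfrac12\pi_i-2\pi_j+\tfrac92\pi_k-\tfrac12\ \ge\ \tfrac12(5\pi_k-1)\ >\ 0 .\qedhere
\end{align*}
\end{proof}

\section{A Polyhedral Proof of the $7/6$ Bound}\label{sec:proof}

Releasing every edge fully would satisfy all cuts, but it would allow small components. We want to release an edge only as far as some cut that guards it requires. Since a release can also help cuts that do not guard it, we choose all the amounts at once.

\begin{lemma}\label{lem:fixed}
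There is a choice of $\rho$ such that $z(K)\ge1$ for every cut, and every pair with $\rho(e,w)>0$ is guarded by a cut with $z(K)=1$.
\end{lemma}

\begin{proof}
Define a map $\Phi$ from the box $\prod_{(e,w)}[0,x(e)/12]$ to itself. If no cut guards $(e,w)$, the corresponding coordinate of $\Phi(\rho)$ is $0$. Otherwise it is the point of $[0,x(e)/12]$ nearest to
\[
\rho(e,w)+1-\min\{z(K):K\text{ guards }(e,w)\},
\]
where $z$ is evaluated at $\rho$. The map is continuous, so by Brouwer's theorem it has a fixed point $\rho$.

Suppose that $z(K)<1$ for some cut at this point. Then every pair guarded by $K$ is at its upper bound, contradicting Lemma~\ref{lem:guard}. So all cuts have $z(K)\ge1$. If $\rho(e,w)>0$, the minimum above is at most $1$, and hence equal to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Choose $\rho$ as in Lemma~\ref{lem:fixed}, and write $y$ as a convex combination as in Theorem~\ref{thm:bundle}, with positive coefficients. In each $H$, replace every link by its walk in $G$. The resulting multigraphs have even degrees. By~(\ref{eq:load}) their average is $\frac76x$, once the parallel edges $f_i,f_j$ are identified again.

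Suppose that one of these multigraphs has a component with vertex set $U$, where $|U|\le3$. Every link of $H$ at a vertex of $U$ has its whole walk inside $U$. Since $\Gamma$ has no loops, these links form a single cycle $Z$ through all of $U$. We show that $Z$ cannot exist.

\medskip\noindent{\em Suppose that $Z$ contains a released link.} Say it runs along $e$ and has its free end at $w$. Take a cut $K$ that guards $(e,w)$ and has $z(K)=1$. Since $e\in C_w\setminus D$, the released link is in $\Delta(K)$. By Theorem~\ref{thm:bundle}(b), it is the only link of $H$ in $\Delta(K)$, and the bundle of every tooth contains exactly one end of $H$.

Follow the labels around $Z$. They change across exactly one link, and they change at a vertex exactly when that vertex is in $W$. So $|U\cap W|$ is odd. Both endpoints of $e$ are in $W$, and therefore $|U|=3$ and $U\subseteq W$.

Assume first that (G1) holds. Exactly three of the six ends of $Z$ lie in bundles of teeth. If some link has both ends in such bundles, it is direct or irregular, and it is not in $\Delta(K)$. The edge of $G$ that it runs along (the edge $jk$, if the link is irregular) is then shared. Otherwise every link has exactly one such end. For the released link this is its bound end, so $e$ itself is shared. In either case $U$ contains a shared edge. This edge has an endpoint in common with $e$, contradicting (G1).

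Now assume that (G2) holds, so that $W=U$. Let $C_v=O_v$ be an outer tooth. One end of $Z$ at $v$ uses an edge of $O_v$, and the other uses an edge of the fat triangle of $v$. So $U=\{u,v,u'\}$, with $u$ on that triangle and $u'$ off it. By Lemma~\ref{lem:disjoint}, $u$ and $u'$ are not adjacent. Hence both ends at $u$ use the edge $uv$, and both ends at $u'$ use the edge $u'v$. At each of these two vertices exactly one end is in the bundle of the tooth. So the teeth there are classes containing $uv$ and $u'v$, and $K$ is exceptional. This contradicts (G2).

\medskip\noindent{\em Suppose that $Z$ contains no released link.} We repeatedly use the fact that the bundle of a class contains at most one end of $H$.

In a type II triangle, at most one end of $H$ at $k$ uses $O_k$. So $k$ is in the same component as $i$ or $j$. Consequently, unless $U$ is the vertex set of such a triangle, the induced graph $G[U]$ has no parallel edges and $Z$ has no irregular link. The following possibilities remain.

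\begin{itemize}
\item {\em $G[U]$ is a single edge.} Then $Z$ uses its direct link twice, and a bundle contains two ends.

\item {\em $G[U]$ is a path with two edges.} Then $Z$ consists of both direct links and a skip link. The bound end of the skip link is in the same bundle as an end of one of the direct links.

\item {\em $G[U]$ is a triangle $uvw$ that is not fat.} By (C2), we may assume that $wu$ and $wv$ are in one class at $w$. No transition joins them, so the link of $Z$ between $u$ and $v$ is direct. A skip link from $w$ over $u$ to $v$ uses $uv$ at $v$, so it cannot be bound there and must be bound at $w$. The same holds with $u$ and $v$ exchanged. Hence both ends at $w$ are bound, and they lie in one bundle.

\item {\em $G[U]$ is a fat triangle of type I.} Consider the cut with $R=W=U$ and three outer teeth. It has $D=\emptyset$, and $\Delta(K)$ consists of the skip links over a vertex $v\in U$ that have an edge in $O_v$. Hence
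\[
z(K)=\sum_{v\in U}\Big(\frac{1+\pi_v}6+\frac{1-\pi_v}6\Big)=1 .
\]
But $H$ has no end in any of the three outer bundles, contradicting Theorem~\ref{thm:bundle}(b).

\item {\em $G[U]$ is a fat triangle of type II.} The link of $Z$ between $j$ and $k$ is direct or irregular. It has one end in $B(M_j)$ and one in the bundle $B(\{jk\})$ at $k$. Every link between $i$ and $j$ with its walk in $U$ has an end in $B(M_i)$ or in $B(M_j)$. Every link between $i$ and $k$ with its walk in $U$ has an end in $B(M_i)$ or in the bundle $B(\{jk\})$ at $k$. So the other two links of $Z$ both have an end in $B(M_i)$.
\end{itemize}

Each possibility leads to a contradiction, so every component has at least four vertices.
\end{proof}

Together with the example in the introduction, this also proves Theorem~\ref{thm:main}.

\section{Conjectures and Conclusions}\label{sec:conc}

Schalekamp, Williamson and van Zuylen~\cite{SWvZ} conjecture that the integrality gap of the subtour LP is attained at costs for which the subtour constraints do not raise the LP value. Theorem~\ref{thm:main} shows that the corresponding statement for triangle-free 2-matchings is true. In the nine-city example, give potential $1$ to the six cities adjacent to a hub and $0$ to the others. Every edge costs at least the sum of the potentials of its endpoints, so the degree constraints alone force a cost of $12$.

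The example extends to any minimum cycle length $g\ge3$. With three paths of $g$ unit edges, the subtour LP has value at most $3g$. A 2-matching whose cycles all have at least $g$ vertices costs at least $2g+2(g-1)$. We conjecture that this is the worst case.

\begin{conjecture}
For metric costs and $3\le g\le n$, there is a 2-matching whose cycles all have at least $g$ vertices and whose cost is at most $\frac43-\frac2{3g}$ times the value of the subtour LP.
\end{conjecture}

The case $g=3$ is the theorem of~\cite{SWvZ}, and the case $g=4$ is Theorem~\ref{thm:main}. The case $g=n$ would imply the $\frac43$ conjecture. For $g=5$ the predicted ratio is $\frac65$. Our argument does not reach it, because a 4-cycle of the support can cross a tight cut on two disjoint edges, and then the cut gives no class that excludes it.

\appendix

\section{Polyhedral Description of 2-Matchings with Bundles}\label{sec:app}

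We use the following theorem of Edmonds and Johnson~\cite{EJ}; see also Schrijver~\cite[Chapter 36]{Schrijver}. Let $A$ be a matrix with exactly two nonzero entries in each column, both equal to $\pm1$, and let $b$ be an integer vector. For a set $S$ of rows, let $\delta(S)$ be the set of columns with exactly one nonzero entry in $S$. Then the convex hull of the integer solutions of $A\xi=b$, $\xi\ge0$ is obtained by adding the inequalities $\xi(\delta(S))\ge1$ for all $S$ with $b(S)$ odd.

\begin{proof}[Proof of Theorem~\ref{thm:bundle}]
For each bundle $B$, choose $s_B^+,s_B^-\ge0$ with $s_B^++s_B^-=h(B)$ and $y(B)=1+s_B^+-s_B^-$. Regard these numbers and $y$ as the values of variables.

The bundles at $v$ form a tree, whose root is the set of all ends at $v$. Attach each end to the lowest node containing it. Give a bundle $B$ the value $1+s_B^+-s_B^-$, and give the root the value $2$. For each node, write the equation saying that its value equals the sum of the values of its children and of the links attached to it.

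Every variable occurs in exactly two equations, with coefficient $\pm1$. The constant term of each equation has the same parity as the degree of its node in the tree.

Consider a set $S$ of nodes. Let $R$ be the set of vertices whose roots are in $S$, and let $F$ be the set of bundles that $S$ separates from their parents. Then $b(S)\equiv|F|\pmod2$. Label each end at $v$ by the parity of $[v\in R]$ plus the number of members of $F$ that contain it. The left-hand side of the inequality for $S$ is $\sum_{B\in F}h(B)$ plus the weight of the links whose ends have different labels.

Suppose that $F$ contains two bundles $B,B'$ at one vertex $v$. If $B'\subseteq B$, delete both from $F$. This changes the labels on ends of total weight $y(B)-y(B')$. If they are disjoint, delete both and move $v$ to the other side of $R$. This changes the labels on ends of total weight $2-y(B)-y(B')$. In each case the weight is at most $h(B)+h(B')$, so the left-hand side does not increase. Repeating this step, we reach a cut $K$, and $z(K)\ge1$ by assumption.

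Hence our point is a convex combination of integer solutions. Let $H$ be the link part of one of them, chosen at random according to the coefficients. It has degree $2$ at every vertex, and the expectation of $|1-H(B)|$ is at most $h(B)$. If $h(B)=1-y(B)$, then $s_B^+=0$ in every solution, which gives (a).

For (b), sum the labels of all ends of $H$. This gives $H(\Delta(K))\equiv\sum_{w\in W}H(B_w)\pmod2$. Since $|W|$ is odd, the quantity in (b) is a nonnegative odd integer. Its expectation is at most $z(K)=1$, so it always equals $1$.
\end{proof}

\end{document}
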